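\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\gate}{gate}

\begin{document}
\title{The Price of Nonseparability for Random, Greedy, and Hybrid Block Methods in Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many blocks a decomposition method must inspect to find an $\varepsilon$-stationary point of the sum of a smooth nonconvex function $F$ and a known convex function $G$. Let $N$ be the number of blocks, $L$ and $\ell$ the global and block-wise Lipschitz constants of $\nabla F$, and $\Delta$ the initial gap. For $G=0$, random block selection needs $O(N\ell\Delta/\varepsilon^2)$ block evaluations, up to $N$ times fewer than the full proximal gradient method. Our main result is that a nonseparable $G$ cancels this saving: the optimal complexity is $\widetilde\Theta(NL\Delta/\varepsilon^2)$. The lower bound covers every randomized method, even if each query reveals the entire restriction of $F$ to a block or to any affine subspace of the same dimension. Nonseparability is essential: for separable $G$ we give a new algorithm with complexity $\widetilde O(N\ell^{1/3}L^{2/3}\Delta/\varepsilon^2)$. A separable term is not free either, since a weighted ridge penalty already forces $\widetilde\Omega(N\sqrt{\ell L}\,\Delta/\varepsilon^2)$ queries.
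\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:P}
\min_{x\in\R^n}\ V(x)\triangleq F(x)+G(x),
\end{equation}
where $F$ is smooth and possibly \emph{nonconvex}, $G$ is convex and possibly \emph{nonseparable}, and $x$ is split into a large number $N$ of blocks.

The theoretical case for block methods rests on two Lipschitz constants. A full gradient step inspects $N$ blocks, and its length is limited by the global constant $L$. A block step inspects one block, and its length is limited only by the block-wise constant $\ell$, which can be as small as $L/N$. When $G=0$, random block selection therefore saves a factor $L/\ell$ \cite{Nes12,PN15}.

Daneshmand, Facchinei, Kungurtsev, and Scutari \cite{DFKS} proposed a parallel scheme, HyFLEXA, for the general form of \eqref{eq:P}. It samples blocks at random, keeps the promising ones, and updates them through models that may use more than first-order information. They proved almost sure convergence results and left complexity aside. Their work raises a basic question: \emph{can some combination of random selection, greedy selection, and richer block models retain the saving $L/\ell$ when $F$ is nonconvex and $G$ is nonseparable?}

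We show that, up to logarithms, none of it can be retained in the worst case. The table gives the number of block queries needed to reach $\dist(0,\partial V(x))\le\varepsilon$, in units of $\Delta/\varepsilon^2$. Here, and in the notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$, polylogarithmic factors are omitted.
\begin{center}
\begin{tabular}{l|c|c}
 & lower bound & upper bound\\ \hline
$G=0$ & $N\ell$ & $N\ell$ (known)\\
$G$ separable & $N\ell^{1/2}L^{1/2}$ (Theorem \ref{th:seplow}) & $N\ell^{1/3}L^{2/3}$ (Theorem \ref{th:up})\\
$G$ nonseparable & $NL$ (Theorem \ref{th:main}) & $NL$ (known)
\end{tabular}
\end{center}
The three rows are separated by powers of $L/\ell$, under the same assumptions on $F$ and for the same notion of solution. We comment next on each result and on the closest literature.

\noindent\texttt{Nonseparable $G$}: The lower bound is information-theoretic. It allows any selection rule, any block model, any step-sizes, and unlimited computation with $G$. The hard $G$ is finite, smooth, and strongly convex. The obstruction is thus unrelated to the spurious coordinate-wise stationary points discussed in \cite{DFKS}.

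Carmon, Duchi, Hinder, and Sidford \cite{CDHS} proved that $\Omega(L\Delta/\varepsilon^2)$ \emph{full} gradients are needed in smooth nonconvex optimization. We must gain a further factor $N$, with an $F$ that would be easy on its own. Peng, Tang, and Jia \cite{PTJ} study smooth nonconvex problems with function values and show that determinism is costly when the curvature trace is small; see their paper also for further lower bounds in that model. We claim no priority for the first row of the table. Dimension-dependent lower bounds for randomized methods on \emph{convex} problems appear in \cite{ZZQL,Dorn}. Coordinate methods for convex $F$ and nonseparable $G$ were developed in \cite{SEGA,HKR}. To our knowledge, no earlier lower bound shows that a known convex term removes the advantage of randomized block methods on nonconvex problems.

\noindent\texttt{Separable $G$}: The known rate $O(N\ell\Delta/\varepsilon^2)$ \cite{PN15} refers to the gradient mapping with the long step $1/\ell$, which can underestimate $\dist(0,\partial V)$ by a factor $L/\ell$. Theorem \ref{th:seplow} shows that this weaker measure is not an artifact of the analysis. For the standard measure, we know of no earlier method that improves on the full proximal gradient method by a power of $L/\ell$ for all separable $G$. Corollary \ref{cor} shows that nonseparability has a polynomial price in the weaker measure too, already for a consensus constraint.

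\noindent\texttt{Techniques}: From \cite{CDHS} we borrow chains in which each term is switched on by the previous one, and from \cite{WS,CDHS} the use of random hidden directions. We add two ingredients. The first is a \emph{lock}, in which $G$ computes a high-degree polynomial of a vector hidden in $F$. The second is a tree that chains many locks while keeping $\ell$ small. Our algorithm uses a slowly moving proximal center, as in \cite{ZL}, and unbiased multilevel Monte Carlo estimation \cite{RG,Asi}. It applies them to follow a proximal gradient trajectory that is never computed in full.

Section \ref{sec:prelim} defines the model. Section \ref{sec:results} states the results and the algorithm, and Section \ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Problem Definition and Preliminaries}\label{sec:prelim}

Let $n=Nb$ and $x=(x_1,\dots,x_N)$, with $x_i\in\R^b$. Norms are Euclidean. We call $G$ \emph{separable} if $G(x)=\sum_iG_i(x_i)$.

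\noindent\textbf{Assumptions.} Fix $\Delta>0$ and $0<L/N\le\ell\le L$.
\begin{itemize}
\item[(A1)] $G$ is closed, proper, and convex, and $V(x^0)-\inf V\le\Delta$ for a given $x^0$.
\item[(A2)] $\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|$ for all $x,y\in\R^n$.
\item[(A3)] $\|\nabla_iF(x)-\nabla_iF(y)\|\le\ell\|x-y\|$ whenever $x,y$ differ only in block $i$.
\item[(A4)] $\|\nabla F(x)-\nabla F(y)\|\le\sqrt{\ell L}\,\|x-y\|$ whenever $x,y$ differ in only one block.
\end{itemize}
Assumption A4 bounds the restricted Lipschitz constant of \cite{LW}. For convex $F$ it follows from A2 and A3 by cocoercivity. All of A2--A4 hold for $F(x)=f(\sum_iA_ix_i)$, where the possibly nonconvex loss $f$ has a $1$-Lipschitz gradient, with $L=\|[A_1\cdots A_N]\|^2$ and $\ell=\max_i\|A_i\|^2$.

\noindent\textbf{Block methods.} A \emph{block query} names an affine subspace of $\R^n$ of dimension at most $b$, and receives the whole restriction of $F$ to it. A \emph{block method} is any measurable randomized algorithm that knows $G$, $x^0$, and all parameters, and accesses $F$ only through adaptive block queries.

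One query provides $F(\cdot,x_{-i})$, hence a block gradient, a block Hessian, or an exact block minimizer. An iteration of HyFLEXA whose models and error bounds are built from these restrictions costs one query per sampled block. A full gradient costs $N$ queries. Dividing a query lower bound by $\tau$ gives a lower bound on the number of rounds with $\tau$ queries each.

\noindent\textbf{Stationarity.} A point $x$ is \emph{$\varepsilon$-stationary} if $\dist(0,\partial V(x))\le\varepsilon$, where $\partial V=\nabla F+\partial G$. The gradient mapping with step $1/t$ is
\[
\mathcal G_t(x)\triangleq t\big(x-\prox_{G/t}(x-\nabla F(x)/t)\big).
\]
The map $\mathcal G_L$ is $3L$-Lipschitz, and the proximal gradient step $x^+=x-\mathcal G_L(x)/L$ satisfies
\begin{equation}\label{eq:pg}
V(x^+)\le V(x)-\tfrac1{2L}\|\mathcal G_L(x)\|^2,\qquad \dist(0,\partial V(x^+))\le2\|\mathcal G_L(x)\|.
\end{equation}
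The measure $\|\mathcal G_\ell\|$ is weaker. For example, if $G=\frac L2\|\cdot\|^2$, then $\mathcal G_\ell=\frac{\ell}{L+\ell}\nabla V$.

For separable $G$, a proximal step with step-size $1/\ell$ on a uniformly random block lowers $V$ by at least $\|\mathcal G_\ell(x)\|^2/(2N\ell)$ on average. Together with \eqref{eq:pg}, this gives the known baselines.

\begin{proposition}[\cite{Nes13,PN15}]\label{prop}
Under A1--A3:
\begin{itemize}
\item[i)] the proximal gradient method finds an $\varepsilon$-stationary point with $N\lceil8L\Delta/\varepsilon^2\rceil$ queries;
\item[ii)] if $G$ is separable, random block descent finds $x$ with $\E\|\mathcal G_\ell(x)\|^2\le\varepsilon^2$ with $\lceil2N\ell\Delta/\varepsilon^2\rceil$ queries. For $G=0$ one has $\mathcal G_\ell=\nabla V$.
\end{itemize}
\end{proposition}

\section{Lower Bounds and Algorithmic Framework}\label{sec:results}

In the lower bounds, $C_0$ and $C$ are sufficiently large universal constants, $\varepsilon^2\le L\Delta$, and
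\[
\lambda\triangleq\lceil C_0\log(2NL\Delta/\varepsilon^2)\rceil .
\]
We say that $G$ \emph{forces $Q$ queries} if the following holds. For every block method making at most $Q$ queries, there is an $F$ satisfying A1--A4, with $x^0=0$, on which the output is $\varepsilon$-stationary with probability less than $1/10$.

\begin{theorem}\label{th:main}
Let $N\ge\lambda^C$ and $L\Delta/\varepsilon^2\ge\lambda^C$. For every integer $1\le p\le\lceil\log N\rceil$ there is a strongly convex $G:\R^n\to\R$, with $L$-Lipschitz gradient, that forces
\[
\lambda^{-C}\,N^{1-1/p}\,\frac{L\Delta}{\varepsilon^2}
\]
queries. Taking $p=\lceil\log N\rceil$, the query complexity of Problem \eqref{eq:P} under A1--A4 is $\widetilde\Theta(NL\Delta/\varepsilon^2)$, for every $\ell\in[L/N,L]$ and every block size $b$.
\end{theorem}
\begin{proof}See Appendix \ref{app:low}.\end{proof}

The lower bound in the first row of the table follows by applying Theorem \ref{th:main} with both constants equal to $\ell/2$ and absorbing $G$ into $F$.

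\noindent\textbf{On the hard instances.} They satisfy all the problem assumptions of \cite{DFKS}, with $X=\R^n$. The function $G$ is specified by at most $n^{p+1}$ coefficients. Its value and its proximal map are obtained from a well-conditioned convex problem over a product of balls. For fixed $p$, therefore, $G$ has a description of polynomial size, and it still leaves block methods a saving of at most $\widetilde O(N^{1/p})$.

We show next that no separable $G$ can be this hard. Let $\kappa=L/\ell$, let $K$ be the power of two in $[\kappa^{1/3},2\kappa^{1/3})$, and set
\[
\Lambda=\log_2(128K^2),\qquad D=K\Lambda,\qquad \sigma=10^4K^2\Lambda^2/\kappa,\qquad \mathcal B=\{1,2,4,\dots,K\}.
\]
If $\sigma>1$, then $\kappa$ is bounded by a universal constant and we use the proximal gradient method. Assume then $\sigma\le1$.

The algorithm generates query points $\tilde x^k$ and centers $a^k$. They define the separable models
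\[
W_k(x)=\sum_iW_{k,i}(x_i)\triangleq\ip{\nabla F(\tilde x^k)}{x}+G(x)+\frac L{2K}\|x-a^k\|^2 .
\]
For $k<0$ put $a^k=x^0$ and $W_k(x)=\frac L{2K}\|x-x^0\|^2$. A block $\nabla_iF(\tilde x^k)$ is evaluated only when $W_{k,i}$ is needed.

For $B\in\mathcal B$, the \emph{replay} $Y^k_{i,B}$ is computed as follows. Start from $y=a_i^{k-D}$ and split $\{k-D,\dots,k-1\}$ into consecutive batches of length $B$. For each batch in turn, draw $j$ uniformly from it and replace $y$ by
\begin{equation}\label{eq:replay}
\argmin_{y'}\Big\{W_{j,i}(y')+\frac L{2B}\|y'-y\|^2\Big\}.
\end{equation}
The final $y$ is $Y^k_{i,B}$. It costs at most $D/B$ block gradients. We also put $Y^k_{i,2K}=a^k_i$ and $Y^k_B=(Y^k_{i,B})_{i=1}^N$. All random draws are independent.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1: Lazy Multilevel Block Algorithm}
\smallskip\hrule\smallskip
\noindent\textbf{Data}: $a^0=x^0$, $T=\lceil320L\Delta/\varepsilon^2\rceil$. Set $k=0$.

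\noindent\texttt{(S.1)}: For all $i$ and $B\in\mathcal B$, draw $\chi_{i,B}\in\{0,1\}$ with mean $\sigma B/K$. Computing only the replays that are needed, set, in parallel over $i$,
\[
\tilde x^k_i=a^k_i+\sum_{B\in\mathcal B}\frac{K\chi_{i,B}}{\sigma B}\big(Y^k_{i,B}-Y^k_{i,2B}\big).
\]
\noindent\texttt{(S.2)}: With probability $1/(4K)$ set $a^{k+1}=\argmin W_k$. Otherwise set $a^{k+1}=a^k$.

\noindent\texttt{(S.3)}: $k\leftarrow k+1$. If $k<T$, go to \texttt{(S.1)}.

\noindent\texttt{(S.4)}: Draw $k$ uniformly from $\{0,\dots,T-1\}$ and return $x^{\rm out}=Y_1^k-\mathcal G_L(Y^k_1)/L$.
\smallskip\hrule\medskip

\begin{theorem}\label{th:up}
Suppose that A1--A4 hold, $G$ is separable, and $\varepsilon^2\le\ell\Delta$. Then $\E\dist(0,\partial V(x^{\rm out}))^2\le\varepsilon^2$, and the expected number of block gradients evaluated by Algorithm 1 is
\[
O\Big(\frac{N\ell^{1/3}L^{2/3}\Delta}{\varepsilon^2}\,\log^4\frac{2L}{\ell}\Big).
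\]
\end{theorem}
\begin{proof}See Appendix \ref{app:up}.\end{proof}

By Markov's inequality, a fixed budget of the same order gives success probability $2/3$. The rate $N\ell\Delta/\varepsilon^2$, however, is out of reach.

\begin{theorem}\label{th:seplow}
Let $N\ge\lambda^C$ and $\ell\Delta/\varepsilon^2\ge\lambda^C$. There is a diagonal matrix $0\prec Q\preceq LI$ such that $G(x)=\frac12x^TQx$ forces $\lambda^{-C}N\sqrt{\ell L}\,\Delta/\varepsilon^2$ queries.
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{th:seplow}, consider $2N$ blocks $(x',x'')\in\R^n\times\R^n$, and let $G$ be the indicator of $\{x'=x''\}$. Under A1--A3, with constants $2L$ and $\ell$, more than $\lambda^{-C}N\sqrt{\ell L}\,\Delta/\varepsilon^2$ queries are needed to reach $\|\mathcal G_t\|\le\varepsilon$ with probability $1/10$, for any $t>0$.
\end{corollary}
\begin{proof}See Appendix \ref{app:low} for both statements.\end{proof}

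Thus no block method extends Proposition \ref{prop} ii) even to linear coupling constraints.

\section{Conclusions}\label{sec:concl}

For nonconvex $F$ and general convex $G$, the full proximal gradient method is optimal among all block methods, up to polylogarithmic factors. Worst-case gains from random, greedy, or hybrid selection must therefore use additional structure, and separability of $G$ is enough for a polynomial gain.

For separable $G$, the exponent of $L/\ell$ lies between $1/2$ and $2/3$; we have not determined it. Our results count accesses to $F$, not arithmetic operations or memory. The constants and the powers of $\lambda$ are large and have not been optimized.

\appendix

Appendices \ref{app:lock}--\ref{app:low} prove the lower bounds. We use integers $p\ge1$ and $0\le u\le m$, with $p\le\lceil\log N\rceil$ and $2^m\le L\Delta/\varepsilon^2$. By the choice of $C_0$ and $C$, we may assume that $\lambda$ exceeds any required universal constant, that $p,m\le\lambda/100$, that $N2^m\le e^{\lambda/100}$, and that $N\ge\lambda^{52}$. Constants in $O(\cdot)$ are universal. Set
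\begin{equation}\label{eq:par}
d=b\lfloor N/\lambda\rfloor,\qquad \theta_0=\lambda^3\sqrt{b/d}\le\lambda^4/\sqrt N\le\lambda^{-22},\qquad M=\lambda^4,\qquad \mu=\lambda^{-8},
\end{equation}
and fix $\theta\in[\theta_0,\lambda^{-2}]$.

We write $P_{\mathcal E}$ for the orthogonal projection onto a subspace $\mathcal E$, and $|X|_q=(\E\|X\|^q)^{1/q}$. For $g\sim\mathcal N(0,I/d)$ and $q\ge2$ we use the standard bound
\begin{equation}\label{eq:chi}
|P_{\mathcal E}g|_q\le\sqrt{(\dim\mathcal E+q)/d}.
\end{equation}
It also holds for a uniform unit vector of $\R^d$. For $h$ of either type and $\dim\mathcal E\le b+1$, Markov's inequality with $q=\lambda$ gives
\begin{equation}\label{eq:cap}
\mathbb P(\|P_{\mathcal E}h\|>\theta_0)\le e^{-\lambda}.
\end{equation}

\subsection{On the lock and its properties}\label{app:lock}

A \emph{key} is a vector $w=(w_1,\dots,w_p)\in(\R^d)^p$ drawn from $\mathcal N(0,I/d)$. Given a multilinear map $H:(\R^d)^p\to\R^d$, put $\hat H(w)=H(w)/\|H(w)\|$, or any unit vector if $H(w)=0$. The key is \emph{regular} if $\|w_j\|\le1+1/p$ for all $j$, $\|H(w)\|\ge1/2$, and every block of $b$ coordinates of $w$ and of $\hat H(w)$ has norm at most $\theta_0$.

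\begin{lemma}\label{lem:H}
There is a multilinear $H$ with $\|H(s)\|\le\lambda\prod_j\|s_j\|$ for all $s$, for which a key is regular with probability at least $1-e^{-\lambda/2}$. For $p=1$ one can take the identity.
\end{lemma}
\begin{proof}
Give $H$ independent $\mathcal N(0,1/d)$ coefficients. For fixed unit vectors $t,s_1,\dots,s_p$, the variable $\ip t{H(s)}$ is $\mathcal N(0,1/d)$. The norm of this form is at most twice its maximum over a product of $\frac1{2p+2}$-nets, which has at most $(4p+5)^{d(p+1)}$ points. So the norm is $O(\sqrt{p\log(2p)})\le\lambda$ with probability at least $2/3$.

Given $w$, the vector $H(w)$ is $\prod_j\|w_j\|$ times an $\mathcal N(0,I/d)$ vector. The norms of this vector and of all $w_j$ are within $1/(10p)$ of $1$, except with probability $O(p)e^{-\Omega(d/p^2)}\le e^{-\lambda}$. By \eqref{eq:cap}, the joint probability that $w$ is not regular is $O(Ne^{-\lambda})$. Markov's inequality over $H$ finishes the proof. The same estimates apply directly to the identity.
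\end{proof}

Fix such an $H$. The next lemma says that $H(w)$ cannot be predicted from few linear measurements of $w$.

\begin{lemma}\label{lem:pred}
Let $k_0=\lfloor d\theta^{2/p}/\lambda^3\rfloor$. Suppose that a subspace $\mathcal E\subseteq\R^d$ of dimension at most $b+1$ is chosen after at most $k_0$ adaptive linear measurements of a key $w$. Then $\mathbb P(\|P_{\mathcal E}H(w)\|>\theta/2)\le e^{-\lambda}$.
\end{lemma}
\begin{proof}
We may assume that there are exactly $k_0$ measurements, in orthonormal directions. Let $P$ project onto their span, and let $\E'$ denote expectation given the answers. By induction on the measurements, the answers are independent $\mathcal N(0,1/d)$ variables, and the conditional law of $w$ is that of $Pw+P^\perp g$, where $g$ is an independent key. Put $q=\lambda$.

\emph{Conditional mean.} Let $\Delta_P$ and $\Delta_\perp$ be the Laplacians along the ranges of $P$ and $P^\perp$. They commute, and $(\Delta_P+\Delta_\perp)H=0$ because $H$ is multilinear. Hence, with $\mathrm i=\sqrt{-1}$,
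\[
\E'H(w)=\big(e^{\Delta_\perp/2d}H\big)(Pw)=\big(e^{-\Delta_P/2d}H\big)(Pw)=\E_gH(Pw+\mathrm iPg).
\]
Multilinear expansion bounds the norm of the last expression by $\lambda\E_g(\|Pw\|+\|Pg\|)^p$. Since $d\theta^{2/p}/\lambda^3\ge d\theta_0^2/\lambda^3=\lambda^3b\ge pq$, inequality \eqref{eq:chi} gives
\[
|\E'H(w)|_q\le\lambda\Big(\frac{4(k_0+pq)}d\Big)^{p/2}\le\lambda\theta\,(8/\lambda^3)^{p/2}\le\theta/100 .
\]

\emph{Fluctuation.} The Maurey--Pisier inequality \cite{Pis} states that
\[
|f(g)-\E f(g)|_q\le\frac\pi2\sqrt{q/d}\;|\nabla f(g)|_q
\]
for a real polynomial $f$, $g\sim\mathcal N(0,I/d)$, and $q\ge2$. Let $e$ be a unit vector determined by the answers, and let $f=\ip eH$. We have
\[
\|\nabla f(w)\|\le\lambda\sum_j\prod_{j'\ne j}\|w_{j'}\|,\qquad\text{so}\qquad|\nabla f(w)|_q\le\lambda p(1+q/d)^{p/2}\le\lambda^2 .
\]
Apply the inequality conditionally to $g\mapsto f(Pw+P^\perp g)$, and integrate its $q$-th power. This yields $|f(w)-\E'f(w)|_q\le2\lambda^{5/2}/\sqrt d$. Summing squares over an orthonormal basis of $\mathcal E$, with the triangle inequality in $L^{q/2}$, we get
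\[
|P_{\mathcal E}(H(w)-\E'H(w))|_q\le2\lambda^{5/2}\sqrt{(b+1)/d}\le\theta/100 .
\]
Thus $|P_{\mathcal E}H(w)|_q\le\theta/50$, and Markov's inequality concludes the proof.
\end{proof}

A convex function can nevertheless compute $H$. For $z=(s,t)\in(\R^d)^p\times\R^d$ let
\[
G_1(z)=\frac M2\|z\|^2-\ip t{H(s)}+\iota_Z(z),\qquad G_0(z)=\min_{z'}\Big\{G_1(z')+\frac M2\|z-z'\|^2\Big\},
\]
where $\iota_Z$ is the indicator of $Z=\{\|s_j\|\le1+1/p\ \forall j,\ \|t\|\le1\}$. For $p=1$ we take $H$ to be the identity and omit $\iota_Z$, so that $G_0$ is quadratic.

\begin{lemma}\label{lem:G0}
The function $G_0$ is strongly convex, $\nabla G_0$ is $M$-Lipschitz, $G_0\ge0=G_0(0)$, and $\|z\|\le3\|\nabla G_0(z)\|/M$. If $w$ is regular and $\|\nabla G_0(s,t)-(Mw,0)\|\le1/\lambda$, then $\|Mt-H(w)\|\le5/\lambda$.
\end{lemma}
\begin{proof}
On $Z$, the Hessian of $\ip t{H(s)}$ has $(p+1)\times(p+1)$ blocks. The diagonal ones vanish and the others have norm at most $e\lambda$. Its norm is thus at most $pe\lambda\le M/2$. So $G_1$ is $\frac M2$-strongly convex, with minimum $0$ at the origin. The first three claims are then standard properties of the Moreau envelope.

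Moreover, $\xi=\nabla G_0(z)$ belongs to $\partial G_1(z')$, where $z'=z-\xi/M$. Strong convexity gives $\|z'\|\le2\|\xi\|/M$, which proves the fourth claim.

Finally, $z^*=(w,H(w)/M)$ lies in $Z$. At this point $G_1$ has a subgradient $(Mw-\zeta,0)$ with $\|\zeta\|\le e\lambda\sqrt p\,\|H(w)\|/M\le1/\lambda$. Hence $M\|z'-z^*\|\le4/\lambda$. The $t$-part of $\xi$ has norm at most $1/\lambda$, and the last claim follows.
\end{proof}

\subsection{On the hard function and its properties}\label{app:tree}

Let $\Psi(\tau)=6\tau^5-15\tau^4+10\tau^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. It is $C^2$, and $\min(\Psi,1-\Psi)\le\Psi'\le2$. Define
\[
\varphi(\tau)=\int_{-\infty}^\tau\Psi(3-|\tau'|)\,d\tau',\qquad \nu(\tau)=1+\int_0^\tau\Psi(2\tau'-1)\,d\tau',\qquad \gate_\theta(h,y)=\Psi\big(\ip hy-\nu(\theta\|y\|)\big).
\]
Then $0\le\varphi\le5$ and $0\le\varphi'\le1$, with $\varphi'=1$ on $[-2,2]$ and $\varphi'=0$ outside $(-3,3)$. The function $y\mapsto\nu(\theta\|y\|)$ has gradient of norm at most $\theta$ and Hessian of norm $O(\theta^2)$. Since $\nu(\tau)\ge\tau$, and $\nu=1$ on $[0,1/2]$,
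\begin{equation}\label{eq:gate}
\gate_\theta(h,y)=0\ \text{ if }\ip hy\le\theta\|y\|,\qquad \gate_\theta(h,y)=\Psi(\ip hy-1)\ \text{ if }\|y\|\le\frac1{2\theta}.
\end{equation}

Consider the rooted tree of height $m$ in which nodes of heights $1,\dots,u$ have one child and higher nodes have two. It has $2^{m-u}$ leaves, all of height $0$. Each leaf $I$ receives a key $w_I$. Each node $I$, leaves included, receives a uniform unit vector $h_I\in\R^d$, its \emph{password}. These \emph{secrets} are independent.

The secrets are \emph{good} if all keys are regular, all blocks of all passwords have norm at most $\theta_0$, and $|\ip{h_I}{h_J}|\le\theta_0$ for $I\ne J$. There are at most $(m+2)2^m$ secrets. By Lemma \ref{lem:H} and \eqref{eq:cap}, they are good with probability at least $0.99$.

Write the variable as
\[
x=(2^uz,\ y_0,\ 2y_1,\ \dots,\ 2^my_m,\ x_{\rm rest}),\qquad z=(s,t),\quad y_r\in\R^d .
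\]
Each part consists of whole blocks, and the parts fit because $(p+m+2)d\le n$. For a node $I$ of height $r$ put $\beta_I=\ip{h_I}{y_r}$ and $g_I=\gate_{\theta_0}(h_I,y_r)$. For a leaf put also $\gamma_I=\gate_\theta(\hat H(w_I),8Mt)$. We call $g_I$ the gate of $h_I$, and $\gamma_I$ the gate of $w_I$. Define recursively
\begin{align}
R_I&=\lambda^62^u\cdot8pM\,\varphi\Big(\frac{\ip{w_I}s}{8p}\Big)+\gamma_I\varphi(\beta_I)&&\text{(leaf)},\label{eq:leaf}\\
R_I&=R_J+2^rg_J\varphi(\beta_I)&&\text{(one child $J$)},\label{eq:un}\\
R_I&=(1-g_J)R_J+g_J\big(A_{r-1}+2^r+R_{J'}+2^rg_{J'}\varphi(\beta_I)\big)&&\text{(left and right children $J,J'$)}.\label{eq:bin}
\end{align}
Here $A_0=\lambda^{11}2^u$, $A_r=A_{r-1}+5\cdot2^r$ for $1\le r\le u$, and $A_r=2A_{r-1}+6\cdot2^r$ for $r>u$. By induction, $0\le R_I\le A_r$, and $A_r\le\lambda^{12}2^r$ for $r\ge u$. Finally, set
\begin{equation}\label{eq:FG}
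F=-R_{\rm root},\qquad G=\lambda^62^uG_0(z)+\frac\mu2\sum_{r=0}^m2^r\|y_r\|^2+\frac\mu2\|x_{\rm rest}\|^2 .
\end{equation}
The function $G$ does not depend on the secrets. It is strongly convex, and its gradient in $x$ is $\lambda^{10}$-Lipschitz. Also, $V(0)-\inf V\le\lambda^{12}2^m$.

\begin{lemma}\label{lem:smooth}
For good secrets, $F$ satisfies A2--A4 with global constant $L_0=\lambda^{O(1)}$ and block-wise constant $L_0\omega_*^2$, where $\omega_*=\max(\theta_0,2^{-u}\theta)$.
\end{lemma}
\begin{proof}
For a unit $v\in\R^n$, let $\omega(v)$ be the largest of $\omega_*$ and the absolute inner products of the vectors $w_I,\hat H(w_I),h_I$ with the corresponding parts of $v$. Then $\omega(v)\le\lambda$ always, and $\omega(v)=\omega_*$ if $v$ is supported on one block.

Fix unit vectors $v,v'$, and write $\omega=\omega(v)$, $\omega'=\omega(v')$. At height $r$, the functions $g_I$ and $\varphi(\beta_I)$ have derivatives $\partial_v=O(2^{-r}\omega)$ and $\partial_v\partial_{v'}=O(4^{-r}\omega\omega')$.

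Let $D_r$ and $S_r$ be the least constants such that $|\partial_vR_I|\le D_r\omega$ and $|\partial_v\partial_{v'}R_I|\le S_r\omega\omega'$ for all $x,v,v'$ and all $I$ of height $r$. Differentiating \eqref{eq:leaf} gives $D_0,S_0=O(\lambda^{10})$. In \eqref{eq:un} and \eqref{eq:bin}, the children enter through a convex combination. The product rule therefore gives
\[
D_r\le D_{r-1}+O(\lambda^{12}),\qquad S_r\le S_{r-1}+O(D_{r-1}+\lambda^{12}).
\]
Hence $S_m=\lambda^{O(1)}$. Taking none, both, or one of $v,v'$ supported on a block yields A2, A3, and A4, respectively, with $L_0=\lambda^{O(1)}$ any number at least $\lambda^2S_m$.
\end{proof}

\begin{lemma}\label{lem:stat}
For good secrets, $\|\nabla V(x)\|\le\varepsilon_0\triangleq\mu/2$ implies $g_{\rm root}(x)=1$.
\end{lemma}
\begin{proof}
Define weights at $x$ as follows. Put $\pi_{\rm root}=1$. In \eqref{eq:un} put $\pi_J=\pi_I$, and in \eqref{eq:bin} put $\pi_J=\pi_I(1-g_J)$ and $\pi_{J'}=\pi_Ig_J$. Thus $\pi_I$ is the derivative of $R_{\rm root}$ with respect to $R_I$. At each height the weights sum to one.

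\emph{Step 1: the passwords.} Let $c_I$ be the sum of the derivatives of $R_{\rm root}$ with respect to the argument of $\varphi(\beta_I)$ and the argument of $\Psi$ in $g_I$. Both derivatives are nonnegative, because in \eqref{eq:bin}
\begin{equation}\label{eq:margin}
2^r\le\partial R_I/\partial g_J\le A_r .
\end{equation}
Summing over the nodes of height $r$ gives $\sum_Ic_I=O(\lambda^{12}2^r)\le\lambda^{13}2^r$, and so $\|\nabla_{y_r}F\|\le2\lambda^{13}2^r$.

Since $\|\nabla_{y_r}V\|\le2^r\varepsilon_0$, we obtain $\|y_r\|\le3\lambda^{21}<1/(2\theta_0)$. By \eqref{eq:gate}, $g_I=\Psi(\beta_I-1)$ near $x$. Therefore
\[
\Big\|y_r-\sum_I\frac{c_I}{\mu2^r}h_I\Big\|\le\frac12 .
\]
Take the inner product with $h_I$. The other passwords contribute at most $\theta_0\lambda^{21}\le1/2$, so $|\beta_I-c_I/(\mu2^r)|\le1$. Now $c_I\ge0$, and $c_I=0$ whenever $\beta_I\ge3$. It follows that
\begin{equation}\label{eq:c}
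\beta_I\ge-1\quad\text{and}\quad c_I\le4\mu2^r\qquad\text{for every node $I$ of height $r$}.
\end{equation}

\emph{Step 2: the lock.} Put $\delta=4\mu$. We show that a leaf with $\pi_I\ge1-m\delta$ has $\gamma_I=1$. We have $\|\nabla_zV\|\le2^u\varepsilon_0$ and $\|\nabla_z\gamma_J\|=O(M)$ for every leaf $J$. Dividing $\nabla_zV$ by $\lambda^62^u$ gives
\[
\Big\|\nabla G_0(z)-M\sum_{J\text{ leaf}}\pi_J\,\varphi'\Big(\frac{\ip{w_J}s}{8p}\Big)(w_J,0)\Big\|\le\frac1{2\lambda}.
\]
As $\|w_J\|\le2\sqrt p$, Lemma \ref{lem:G0} yields $\|z\|\le7\sqrt p$. Thus $|\ip{w_J}s|\le14p$, and every $\varphi'$ in the sum equals $1$. Hence
\[
\|\nabla G_0(z)-(Mw_I,0)\|\le\frac1{2\lambda}+4m\delta M\sqrt p\le\frac1\lambda .
\]
By Lemma \ref{lem:G0}, $\|8Mt-8H(w_I)\|\le1$. So $\ip{\hat H(w_I)}{8Mt}\ge3$ and $\|8Mt\|\le8e\lambda+1\le1/(2\theta)$. Now \eqref{eq:gate} gives $\gamma_I=1$.

\emph{Step 3: induction.} We prove, by induction on $r$, that a node of height $r$ with $\pi_I\ge1-(m-r)\delta$ has $g_I=1$. Such a node has $\pi_I\ge1/2$. We first show that the coefficient of $\varphi(\beta_I)$ in $R_I$ is at least $2^r/2$. For a leaf this follows from Step 2, and for a node with one child from the induction hypothesis.

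Suppose that $I$ has two children. By \eqref{eq:margin} and \eqref{eq:c},
\[
\pi_I2^r\Psi'(\beta_J-1)\le c_J\le2\mu2^r,\qquad\text{so}\qquad\min(g_J,1-g_J)\le\delta .
\]
If $g_J\le\delta$, then $\pi_J\ge\pi_I-\delta$, and the induction hypothesis gives $g_J=1$, a contradiction. Hence $g_J\ge1-\delta$. Then $\pi_{J'}\ge\pi_I-\delta$, so $g_{J'}=1$, and the coefficient is at least $2^r/2$.

In all cases, then, $c_I\ge2^r\varphi'(\beta_I)/4$. By \eqref{eq:c}, $\varphi'(\beta_I)<1$ and $\beta_I\ge-1$. Hence $\beta_I>2$ and $g_I=1$. The case $r=m$ is the claim of the lemma.
\end{proof}

\subsection{Proof of Theorems \ref{th:main} and \ref{th:seplow} and of Corollary \ref{cor}}\label{app:low}

Let $Q_0=\lfloor k_0/(b+1)\rfloor\ge N\theta^{2/p}/\lambda^5$. Consider a block method making $2^{m-u}Q_0$ queries on \eqref{eq:FG}; a shorter run can be padded. Split the queries into $2^{m-u}$ consecutive periods of length $Q_0$. Regard the output as one more, unanswered, query of the last period.

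List the passwords in post-order (left subtree, right subtree, node), and insert each key just before the password of its leaf. Let $w^{(j)}$ be the $j$-th key. Obtain $F^{[j]}$ from $F$ by setting to zero the gates of $w^{(j)}$ and of all later secrets.

Apart from its own gate, each secret occurs in a single $\varphi$-term. Except for the first key, this term is multiplied by the gate of the preceding secret. For passwords this is visible in \eqref{eq:leaf}--\eqref{eq:bin}. For a key $w^{(j)}$ with $j>1$, that gate is the factor $g_J$ in \eqref{eq:bin} at the lowest common ancestor of leaves $j-1$ and $j$. Consequently, $F^{[j]}$ does not depend on the secrets after $w^{(j)}$, and it depends on $w^{(j)}$ only through $\ip{w^{(j)}}s$.

Run the method against a simulated oracle that answers with $F^{[j]}$ during period $j$. The linear span of a query has dimension at most $b+1$. So each query of period $j$ is a function of the random seed, of the secrets before $w^{(j)}$, and of at most $(b+1)Q_0\le k_0$ adaptive linear measurements of $w^{(j)}$.

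Fix such a query and a secret not before $w^{(j)}$. Let $\mathcal E$ be the projection of the span of the query onto the variable, $t$ or $y_r$, of the gate of this secret.
\begin{itemize}
\item For a password $h$, \eqref{eq:cap} gives $\|P_{\mathcal E}h\|\le\theta_0$, except with probability $e^{-\lambda}$.
\item For a key $w$, Lemma \ref{lem:pred} gives $\|P_{\mathcal E}H(w)\|\le\theta/2$, except with probability $e^{-\lambda}$. If $w$ is regular, then $\|P_{\mathcal E}\hat H(w)\|\le\theta$.
\end{itemize}
In both cases, by \eqref{eq:gate}, the gate vanishes on the whole query. There are at most $(N2^m+1)(m+2)2^m$ such pairs, so with probability at least $0.99$ no exception occurs.

If no exception occurs and the secrets are good, every simulated answer equals the true answer. The true and simulated runs then coincide, and $g_{\rm root}=0$ at the output. By Lemma \ref{lem:stat}, the output is not $\varepsilon_0$-stationary. Hence the probability that the secrets are good and the method succeeds is at most $0.01$. For some good secrets, therefore, the success probability is at most $1/99$.

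It remains to choose the parameters and rescale.
\begin{itemize}
\item For Theorem \ref{th:main}, take $u=0$ and $\theta=\theta_0$. Then $Q_0\ge N^{1-1/p}/\lambda^5$.
\item For Theorem \ref{th:seplow}, take $p=1$, $\theta=\lambda^{-2}$, and the least $u$ with $2^u\ge\sqrt{L/\ell}$. Then $Q_0\ge N/\lambda^9$.
\end{itemize}
In both cases $\omega_*^2\le\lambda^8\ell/L$, by \eqref{eq:par} and $\ell\ge L/N$. By Lemma \ref{lem:smooth}, there is a fixed power $L'\ge\lambda^{10}$ of $\lambda$ such that A2--A4 hold with constants $L'$ and $L'\ell/L$. Let $m$ be the largest integer with
\[
L'\lambda^{12}2^m/\varepsilon_0^2\le L\Delta/\varepsilon^2 .
\]
The hypotheses of the theorems ensure that $m\ge u$.

Replace $F(x)$ and $G(x)$ by $\alpha F(\eta x)$ and $\alpha G(\eta x)$, where $\alpha\eta^2=L/L'$ and $\alpha\eta=\varepsilon/\varepsilon_0$. The new instance satisfies A1--A4, and $\nabla G$ is $L$-Lipschitz. Its $\varepsilon$-stationary points correspond to the $\varepsilon_0$-stationary points of the old instance. Since $2^m\ge\lambda^{-O(1)}L\Delta/\varepsilon^2$, the number $2^{m-u}Q_0$ is at least the bound claimed in each theorem.

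For $p=1$, the orthogonal change of variables $(s,t)\mapsto(s+t,s-t)/\sqrt2$ makes the quadratic $G$ diagonal. It maps block queries to block queries. A vector supported on one new block has its $s$-part in one old block and its $t$-part in one old block, so the proof of Lemma \ref{lem:smooth} is unchanged. This completes the proof of Theorems \ref{th:main} and \ref{th:seplow}.

For Corollary \ref{cor}, take $F$ and $Q$ from Theorem \ref{th:seplow}, put $x^\pm=(x'\pm x'')/\sqrt2$, and define
\[
\bar F(x',x'')=F(x^+)+x'^TQx''=V(x^+)-\tfrac12(x^-)^TQx^- .
\]
The bilinear term has zero diagonal blocks, so $\bar F$ satisfies A2 and A3 with constants $2L$ and $\ell$. On the feasible set $\{x^-=0\}$ it equals $V(x^+)$, which gives A1. The $x^+$-component of $\mathcal G_t$ is $\nabla V(x^+)$ for every $t>0$. One query to $\bar F$ can be answered with one query to $F$, so Theorem \ref{th:seplow} applies.\hfill$\square$

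\subsection{Proof of Theorem \ref{th:up}}\label{app:up}

The first lemma shows that block-wise independent noise perturbs the gradient by much less than A2 suggests.

\begin{lemma}\label{lem:noise}
Under A2--A4, if $\zeta$ has independent centered blocks and $\E\|\zeta\|^2=s<\infty$, then
\[
\E\|\nabla F(x+\zeta)-\nabla F(x)\|^2\le5\ell Ls .
\]
\end{lemma}
\begin{proof}
By A4 and the Efron--Stein inequality, $\nabla F(x+\zeta)$ has total variance at most $\ell Ls$. Its bias is $\nabla f(x)$, where $f(y)=\E F(y+\zeta)-F(y)$. Adding the blocks of $\zeta$ one at a time and using A3 gives $|f|\le\ell s/2$ everywhere. Since $\nabla f$ is $2L$-Lipschitz, $\|\nabla f(x)\|^2\le4L(f(x)-\inf f)\le4\ell Ls$.
\end{proof}

For the analysis only, define $x^k=x^0$ for $k\le0$ and
\[
x^{k+1}=\argmin_x\Big\{W_k(x)+\frac L2\|x-x^k\|^2\Big\},\qquad v^k=x^k-x^{k+1}.
\]
Then $Lv^k\in\partial W_k(x^{k+1})$ for all integers $k$. Let $\E_k$ denote expectation given the draws made before iteration $k$. These draws determine $x^k$, $a^k$, and $Y_1^k$.

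\begin{lemma}\label{lem:replay}
For $B\in\mathcal B$,
\[
\E_k\|Y_B^k-x^k\|^2\le2^{-\Lambda}\|a^{k-D}-x^{k-D}\|^2+4B\sum_{j=k-D}^{k-1}\|v^j\|^2 .
\]
For $B=1$ the last term can be dropped.
\end{lemma}
\begin{proof}
We work in one block and omit its index. Consider a batch $\{j_0,\dots,j_0+B-1\}$ with sampled index $j$, and let $y^+$ be the result of \eqref{eq:replay}. Let $S$ be the sum of $\|v^{j'}\|^2$ over the batch. Put $h=B/K\le1$ and
\[
e=y-x^{j_0},\qquad e^+=y^+-x^{j_0+B},\qquad\alpha=x^{j_0+B}-x^{j+1},\qquad\zeta=x^{j_0}-x^{j_0+B}-Bv^j .
\]
Averaging over $j$, we have $\E\zeta=0$ and $\E\|\zeta\|^2\le BS$. Also $\|\alpha\|^2\le BS$.

The vector $\xi=y-y^+-Bv^j$ is $B/L$ times a difference of subgradients of $W_j$ at $y^+$ and at $x^{j+1}$. Since $W_j$ is $\frac LK$-strongly convex, $\ip\xi{e^++\alpha}\ge h\|e^++\alpha\|^2$. As $e+\zeta=e^++\xi$,
\[
\|e+\zeta\|^2\ge\|e^+\|^2+2h\|e^++\alpha\|^2-2\ip\xi\alpha+\|\xi\|^2\ge(1+h)\|e^+\|^2-3\|\alpha\|^2 .
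\]
Hence $(1+h)\E\|e^+\|^2\le\|e\|^2+4BS$. For $B=1$ we have $\alpha=\zeta=0$, and the term $4BS$ is absent. Iterate over the $D/B$ batches, use $(1+h)^{D/B}\ge2^{hD/B}=2^\Lambda$, and sum over the blocks.
\end{proof}

All sums over $k$ below range over $0\le k<T$. Put $e^k=\nabla F(\tilde x^k)-\nabla F(x^k)$ and
\[
\mathcal S=\sum_k\E\big[\|v^k\|^2+K^{-2}\|x^{k+1}-a^k\|^2\big].
\]
This quantity is finite, because the algorithm has finitely many outcomes.

\emph{Step 1: the gradient errors.} We have $\sum_k\E\|x^k-a^k\|^2\le2K^2\mathcal S$. Together with Lemma \ref{lem:replay}, this gives
\begin{equation}\label{eq:Y}
\sum_k\E\|Y_1^k-x^k\|^2\le\frac{\mathcal S}{64},\qquad\sum_k\E\|Y_B^k-x^k\|^2\le5BD\mathcal S\quad\text{for }B\in\mathcal B\cup\{2K\}.
\end{equation}
Given the replays, the mean of $\tilde x^k$ telescopes to $Y_1^k$. Under $\E_k$, the blocks of $\tilde x^k-Y_1^k$ are therefore independent and centered. Since $|\mathcal B|\le\Lambda$,
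\[
\sum_k\E\|\tilde x^k-Y_1^k\|^2\le\sum_{B\in\mathcal B}\frac K{\sigma B}\sum_k\E\|Y_B^k-Y_{2B}^k\|^2\le\frac{30K^2\Lambda^2}\sigma\,\mathcal S=0.003\,\kappa\mathcal S .
\]
Lemma \ref{lem:noise}, A2, and \eqref{eq:Y} now yield
\begin{equation}\label{eq:err}
\sum_k\E\|e^k\|^2\le10\ell L\cdot0.003\,\kappa\mathcal S+\frac{2L^2\mathcal S}{64}\le\frac{L^2\mathcal S}{16}.
\end{equation}

\emph{Step 2: descent.} Let $U(x,a)=V(x)+\frac L{2K}\|x-a\|^2$. By convexity, $W_k(x^{k+1})\le W_k(x^k)-L\|v^k\|^2$. Combining this with A2, we get
\[
U(x^{k+1},a^k)\le U(x^k,a^k)-\frac L2\|v^k\|^2+\ip{e^k}{v^k}\le U(x^k,a^k)-\frac L4\|v^k\|^2+\frac1L\|e^k\|^2 .
\]
By strong convexity, the minimizer of $W_k$ is within $K\|v^k\|$ of $x^{k+1}$. So the expected change of $U$ in Step S.2 is at most
\[
\frac L8\|v^k\|^2-\frac L{8K^2}\|x^{k+1}-a^k\|^2 .
\]
Summing over $k$ and using \eqref{eq:err} gives $L\mathcal S/8\le\Delta+L\mathcal S/16$, that is, $\mathcal S\le16\Delta/L$.

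\emph{Step 3: the output.} The optimality condition for $x^{k+1}$ reads
\[
x^{k+1}=\prox_{G/L}\Big(x^k-\frac1L\nabla F(\tilde x^k)-\frac1K(x^{k+1}-a^k)\Big).
\]
The proximal map is nonexpansive and $\mathcal G_L$ is $3L$-Lipschitz, so
\[
\|\mathcal G_L(Y_1^k)\|\le L\|v^k\|+\frac LK\|x^{k+1}-a^k\|+\|e^k\|+3L\|Y_1^k-x^k\| .
\]
By \eqref{eq:Y} and \eqref{eq:err}, $\sum_k\E\|\mathcal G_L(Y^k_1)\|^2\le5L^2\mathcal S\le80L\Delta$. Then \eqref{eq:pg} gives
\[
\E\dist(0,\partial V(x^{\rm out}))^2\le320L\Delta/T\le\varepsilon^2 .
\]

\emph{Step 4: the cost.} The replay $Y^k_{i,B}$ is needed with probability at most $2\sigma B/K$, and it costs at most $D/B$ block gradients. So Step S.1 costs at most $2N\sigma\Lambda^2$ on average. Step S.2 costs $N/(4K)$ on average, and Step S.4 costs at most $N(D+1)$. Since $T\ge\kappa$, the total is $O(TN\kappa^{-1/3}\Lambda^4)$, which is the stated bound.\hfill$\square$

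\end{document}
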